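# Equilibrium Utility Region of the Two-Node Packet Forwarding Game with Generic Noisy Overhearing and a Common Lottery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeated games are a standard model of packet forwarding between selfish wireless nodes. For two nodes with partial knowledge of i.i.d. channel gains, Berri, Lasaulce and Radjef determined the feasible utilities and gave an equilibrium condition for one strategy. We determine which utilities equilibria can sustain. We assume that the nodes share a lottery, that relaying has an additive state-independent cost, and that each node overhears the other's relay power through its own state-independent channel of full support.

First, delete every relay power that a mixture of powers imitates more cheaply. If no remaining power is imitated at equal cost, the equilibrium region converges, as the discount factor $\delta$ tends to one, to the individually rational part of the remaining feasible region. No rank condition is needed, and a one-bit detector can sustain the whole individually rational feasible region.

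Second, consider the Forward/Drop signal with error probability $\epsilon<1/2$ bounded away from zero. Assume that the weighted utility has unique optimal relay rules that benefit both nodes, and that the state observations are independent given a common part. For large $M=(1-2\epsilon)^2/(1-\delta)$, the loss of the best equilibrium then has exact order $(M\log M)^{-1/2}+\chi\sqrt{1-\delta}$. Here $\chi=1$ if optimal relaying uses private channel information, and $\chi=0$ otherwise.

## 1 Introduction

A node of a wireless ad hoc network reaches a distant receiver only if its neighbors relay for it, and relaying drains their batteries. The forwarder's dilemma [2] reduces this conflict to a game between two neighbors. Berri, Lasaulce and Radjef [1] added fluctuating links, power control, partial channel state information (CSI) and noisy monitoring. Their first result, based on [3], describes the feasible long-term utilities. Their second states that a strategy called SARA is an equilibrium exactly when $\delta(1-2\epsilon)$ is at least a cost-to-benefit ratio. These results do not say which feasible utilities selfish nodes can sustain. The condition fails for every $\delta$ when $\epsilon$ is close to $1/2$. Its proof also considers only deviations towards the minimal action, although a relay can lower its power unnoticed (see Comment 2).

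The general theory of private monitoring does not settle the question. Matsushima [4] and Yamamoto [5] construct efficient review strategies for conditionally independent signals. Sugaya [6] proves a generic two-player folk theorem when the signal sets are large enough. These works rely on statistical identification of the opponent's actions, which fails here: a node's own transmit power is never observed, and one overheard bit may have to police many relay powers. Undetectable deviations are treated in [7, 8], but without discounting and with a private correlation device or a mediator. As for rates, Hörner and Takahashi [9] obtain $\sqrt{1-\delta}$ for public equilibria. Sugaya and Wolitzky show that private signals cannot improve this power [10], and they identify the ratio of monitoring precision to impatience as the relevant parameter [11].

We work with two nodes, a common lottery, additive state-independent relay costs, and independent overhearing channels that have full support and do not depend on the state. The contributions are the following.

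▶ We characterize the limit of the set of all Nash equilibrium utilities, for any CSI structure, under a no-tie condition on the overhearing channels (Theorem 1). For the utility of [1], this condition holds for almost every channel, whatever the size of its output alphabet. The feasibility result [1, Prop. 1] thus becomes an equilibrium result.

▶ For the Forward/Drop signal, we replace the condition of [1, Prop. 2] by the requirement that $(1-2\epsilon)^2/(1-\delta)$ be large. Every point of the limit region that benefits both nodes can then be approached, for every $\epsilon\in(0,1/2)$. For $\epsilon$ bounded away from zero, a requirement of this order is necessary for any relaying at all (Theorem 2(a),(c)).

▶ For the same signal and range of $\epsilon$, we give matching bounds on the efficiency loss, jointly in $\epsilon$ and $\delta$ (Theorem 2(b)). They hold at a unique optimum that benefits both nodes, when the CSI is independent given a common part. The order of the loss depends on whether the relay acts on private CSI. A logarithmic gain from rarely failed tests is in the spirit of [4, 10] and is not claimed as a new phenomenon. The contribution is the two-sided law without a mediator.

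Several ingredients are borrowed. Reviews come from [4, 12], indifference between rewarding and punishing from [13, 14], and reactive strategies from [15]. Reports about past play, and scores that depend on them, appear in [7, 16, 17], and quotas in [18]. The simulation of Laplace noise from a binary symmetric channel is known in differential privacy [19]. Two of our converse arguments adapt the likelihood-ratio methods of [10, 11].

Sections 2 and 3 set up the game. Section 4 gives the region, Section 5 the strategy and Section 6 the rates. Section 7 concludes, and the proofs are in the appendices.

## 2 System model

Throughout, $\{i,j\}=\{1,2\}$ and all state, signal and action sets are finite. The network state $a_0$ has law $\rho$. The nodes privately observe $s_1$ and $s_2$, drawn from an arbitrary kernel $\daleth(s_1,s_2|a_0)$. Every value of $s_i$ has positive probability.

Node $i$ chooses a power $p_i\in\mathcal P_i$ for its own packets and a relay power $q_i\in\mathcal Q_i$, written $p_i'$ in [1]. Its instantaneous utility is
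$$u_i=g_i(a_0,p_i,q_j)-c_i(q_i).\tag{1}$$
Each $\mathcal Q_i$ contains an action $0$, which stands for dropping, and we assume that:

- $c_i(0)=0$ and $c_i(q)>0$ for $q\ne0$;
- $g_i(a_0,p,q)\ge g_i(a_0,p,0)$ for all arguments;
- $\max_{p(\cdot)}\mathbb E\,g_i(a_0,p(s_i),0)=0$, which is only a normalization.

**Remark 1.** The utility of [1] is the case $g_i=\varphi(p_ih_iq_jh_j'/\sigma^2)-\alpha p_i$ and $c_i=\alpha q_i$, with $\varphi$ increasing and $\alpha>0$. The action $0$ is the minimal power, and additive constants are removed.

## 3 Repeated game formulation of the problem

The triples $(a_0,s_1,s_2)$ are i.i.d. over the stages $t=0,1,\dots$ Before acting, both nodes also see an independent uniform lottery $V(t)$, as in [1, Prop. 1]. It can be split into several independent lotteries.

After the stage, Node $i$ privately overhears $y_i\sim\Gamma_i(\cdot|q_j)$. All entries of $\Gamma_i$ are positive, and the overhearing noises are independent of each other and of everything else. Nothing more is observed, and there is no message channel. Each node remembers its observations and actions, and maximizes
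$$U_i=(1-\delta)\sum_{t\ge0}\delta^t\,\mathbb E\,u_i(t).$$
We write $\mathcal E_\delta$ for the set of Nash equilibrium utility pairs.

The *Forward/Drop channel* outputs F with probability $1-\epsilon$ if $q_j\ne0$, and with probability $\epsilon$ if $q_j=0$. Otherwise it outputs D. Here $0<\epsilon<1/2$.

**Remark 2.** In [1], Drop denotes the action in which both powers are minimal. We let the signal report on the relay power alone. Otherwise a node sending its own packet could stop relaying without changing any signal, and would do so in every equilibrium.

We represent private randomization by seeds drawn at the outset. Let $\mathcal F_t$ be generated by the seeds, by $V(t)$ and by all earlier stages. Given $\mathcal F_t$, the action of Node $i$ is a function of $s_i(t)$, whose relay part we denote by $f_{i,t}$. The current triple $(a_0,s_1,s_2)$ is independent of $\mathcal F_t$. We say that a deviating node *continues as before* if it feeds its original strategy with the actions it had intended to play.

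## 4 Equilibrium utility region characterization

For $\mathcal Q_i'\subseteq\mathcal Q_i$, let $\mathcal R(\mathcal Q_1',\mathcal Q_2')$ be the convex hull of the expected utility pairs of the decision functions $s_i\mapsto(p_i,q_i)\in\mathcal P_i\times\mathcal Q_i'$. The feasible region of [1, Prop. 1] is $\mathcal R(\mathcal Q_1,\mathcal Q_2)$.

**Definition 1.** An *imitation* of $q\in\mathcal Q_j$ is a distribution $\nu$ on $\mathcal Q_j$, other than the point mass at $q$, such that $\sum_{q'}\nu(q')\Gamma_i(\cdot|q')=\Gamma_i(\cdot|q)$. The power $q$ is *admissible* if every imitation has expected cost at least $c_j(q)$. It is *strictly admissible* if every imitation costs more.

Let $\mathcal Q_j^+$ and $\mathcal Q_j^-$ be the sets of admissible and of strictly admissible powers. Both contain $0$. Put
$$\mathcal R^\pm=\mathcal R(\mathcal Q_1^\pm,\mathcal Q_2^\pm)\cap[0,\infty)^2.$$
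We say that there is *no tie* if $\mathcal Q_j^+=\mathcal Q_j^-$ for both nodes.

**Theorem 1.** *For every $\delta\in(0,1)$, $\mathcal E_\delta\subseteq\mathcal R^+$. For every $v\in\mathcal R^-$, $\operatorname{dist}(v,\mathcal E_\delta)\to0$ as $\delta\to1$. In particular, if there is no tie, $\mathcal E_\delta$ converges to the polygon $\mathcal R^+$ in the Hausdorff distance.*

The proof is in Appendix B.

**Comment 1.** Take the utility of [1] and a one-bit detector whose firing probability is strictly increasing and strictly concave in $q_j$. By Jensen's inequality, every imitation of $q$ uses more power on average than $q$. All powers are therefore strictly admissible. The entire individually rational part of the region of [1, Prop. 1] is then the equilibrium limit, however many power levels there are.

**Comment 2.** Take the Forward/Drop channel, and suppose that the cheapest nonzero power $q_j^\circ$ is unique, as in [1]. Then $\mathcal Q_j^\pm=\{0,q_j^\circ\}$. Appendix B shows that no equilibrium uses an inadmissible power. Hence SARA cannot be an equilibrium if it ever relays above $q_j^\circ$.

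**Comment 3.** If the costs are distinct, the channels with a tie form a Lebesgue-null set. Indeed, let the output alphabet have $m\ge2$ letters. A tie at $q$ yields an equal-cost imitation supported on linearly independent rows other than that of $q$, namely a basic optimal solution of the linear program for the cheapest such imitation. If there are fewer than $m$ such rows, $\Gamma_i(\cdot|q)$ lies in their lower-dimensional hull. If there are $m$, it lies in a level set of the nonconstant affine function that interpolates their costs.

A *relay policy* is a map $f_j(s_j,V)\in\mathcal Q_j$. Its cost, and its value to the other node, are
$$C_j=\mathbb E\,c_j(f_j(s_j,V)),\qquad G_i=\max_{p(\cdot)}\mathbb E\,g_i\big(a_0,p(s_i,V),f_j(s_j,V)\big).$$
We write $v>0$ when both coordinates of $v$ are positive.

**Lemma 1.** *Every $v\in\mathcal R^-$ with $v>0$ equals $(G_1-C_1,G_2-C_2)$ for some policies with values in $\mathcal Q_1^-$ and $\mathcal Q_2^-$. Every nonzero point of $\mathcal R^-$ is a limit of such points.*

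The proof is in Appendix A.

## 5 Proposed equilibrium transmission strategy

A node adapts its hidden power $p_j$ to its belief about being relayed, so its utility is not linear in that belief. The strategy below confines this nonlinearity to one convex function.

Time is divided into blocks of $L$ stages, numbered $0,\dots,L-1$ within each block. Put $\Lambda=\sum_{t<L}\delta^t$. Each block also has a *closing lottery*, split off from the first lottery of the next block. There are three ingredients.

1. **Two plans.** Node $j$ has a punishing plan 0 and a cooperative plan 1 for its relay powers. A plan may use the signals $s_j$ and the lotteries seen so far in the block, and fresh private randomness. It does not use $y_j$.

2. **A review.** After the block, Node $i$ computes a number $r_i\in[0,1]$ from the signals $y_i$ of that block and from variables of that block known to both nodes. Let $\mu_j$ be the mean of $r_i$ over the overhearing noise, for the relay powers that Node $j$ used. Node $j$ knows $\mu_j$.

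3. **A value function.** Suppose that Node $i$ uses plan 1 with probability $\mu$ and plan 0 otherwise. Let $\Phi_j(\mu)$ be the maximum of $\mathbb E\sum_{t<L}\delta^tg_j(t)$ over adaptive choices of $p_j$. As a maximum of affine functions, $\Phi_j$ is convex. It is Lipschitz with constant $2L\max|g_j|$.

**Proposed strategy.** Node $j$ uses plan 1 in the first block. In each later block it uses plan 1 with probability $r_j$, computed from the preceding block only, and plan 0 otherwise. It chooses $p_j$ so as to attain $\Phi_j(\mu_j)$, where $\mu_j$ comes from the preceding block and is initially 1.

For one block, define
$$H_j=\delta^L\Phi_j(\mu_j)-\sum_{t<L}\delta^tc_j(q_j(t)).\tag{2}$$
Given policies $f_1,f_2$, define, under plan 1,
$$\mathrm{mis}_j=\Lambda^{-1}\sum_{t<L}\delta^t\Pr\big[q_j(t)\ne f_j(s_j(t),V(t))\big],\qquad \mathrm{fail}_j=1-\mathbb E\mu_j.$$

**Lemma 2.** *Suppose that for each $j$ there is a number $\bar H_j$ such that $\mathbb EH_j\le\bar H_j$ whatever Node $j$ does, with equality under both of its plans. Then the proposed profile is a Nash equilibrium, and*
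$$|U_j-(G_j-C_j)|\le K(\mathrm{mis}_1+\mathrm{mis}_2+\mathrm{fail}_j),$$
*where $K$ depends only on the utilities.*

The proof is in Appendix A.

**Comment 4.** The equilibria are exact. For Theorem 1, the lottery selects one short segment of the block after it has been played. The relay declares the powers it used there, encoding the declaration in later relay powers. The review checks this declaration against what was overheard. This replaces the usual rank condition.

## 6 Performance analysis

In this section both nodes use the Forward/Drop channel, and each has a unique cheapest nonzero power $q_j^\circ$. The limit region $\mathcal R^+=\mathcal R^-$ does not depend on $\epsilon$. Put
$$M=\frac{(1-2\epsilon)^2}{1-\delta},\qquad \pi=\frac1{\sqrt{M\log M}}\quad(M>1),\qquad W_\lambda(v)=\lambda v_1+(1-\lambda)v_2.$$
A *common part* of the CSI is a variable $s_c$ that is both a function of $s_1$ and a function of $s_2$.

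**Theorem 2.** *In each statement below, the positive constants $k,K,M_0$ do not depend on $\epsilon$ or $\delta$.*

*(a) For every $v\in\mathcal R^+$ with $v>0$, there are $K,M_0$ such that $M\ge M_0$ implies*
$$\operatorname{dist}(v,\mathcal E_\delta)\le K\big(\pi+\sqrt{1-\delta}\big).$$

*(b) Fix $\epsilon_0>0$ and $\lambda\in(0,1)$. Assume that:*

- *$s_1$ and $s_2$ are independent given a common part $s_c$;*
- *a unique pair of rules $f_j^*:s_j\mapsto q_j\in\{0,q_j^\circ\}$ maximizes $W_\lambda(G_1-C_1,G_2-C_2)$;*
- *the corresponding utility pair satisfies $v^*>0$.*

*Let $\chi=0$ if both rules are functions of $s_c$, and $\chi=1$ otherwise. There are $k,K,M_0$ such that, for $\epsilon_0\le\epsilon<1/2$ and $M\ge M_0$,*
$$k\big(\pi+\chi\sqrt{1-\delta}\big)\le W_\lambda(v^*)-\sup_{v\in\mathcal E_\delta}W_\lambda(v)\le K\big(\pi+\chi\sqrt{1-\delta}\big).$$

*(c) There is $k$ such that, if $M<k\epsilon(1-\epsilon)$, no node ever relays in any equilibrium.*

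The proof is in Appendix C.

**Comment 5.** The first assumption in (b) covers global CSI, no CSI, and local CSI with independent links, which are the scenarios compared in [1]. At fixed $\epsilon$, the loss under global CSI has order $\sqrt{(1-\delta)/\log\frac1{1-\delta}}$. Under local CSI it has order $\sqrt{1-\delta}$ as soon as an optimal relay stays silent in some fades. The reason is that a relay can pretend to have met a few more bad fades than it did.

## 7 Conclusion

In the model of Sections 2 and 3, and in the absence of ties, patient selfish nodes face two constraints beyond feasibility. Each must do at least as well as without cooperation, and neither can use a relay power that is imitated more cheaply. For the Forward/Drop signal, the noise level affects only the speed of convergence, whose exact order is given under the assumptions of Theorem 2(b).

When there are ties, we obtain only the inner and outer regions $\mathcal R^-$ and $\mathcal R^+$. We have not treated overhearing that depends on the network state, utilities outside the form (1), or play without a common lottery.

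## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $v\in\mathcal R^-$. Realize it by a lottery over decision functions, and optimize the powers $p_i$. This gives policies with $(G_1-C_1,G_2-C_2)\ge v$. Now let the lottery keep $f_2$ with probability $x$ and $f_1$ with probability $y$, replacing them by $0$ otherwise. The new policies yield
$$A(x,y)=(xG_1-yC_1,\;yG_2-xC_2).$$

If $v>0$, then $G_1G_2>C_1C_2$, so the linear map $A$ has an inverse with nonnegative entries. From $0\le v\le A(1,1)$ we get $A^{-1}v\in[0,1]^2$, which proves the first claim.

If only $v\ne0$ is known, say $v_1>0$, then $G_1>0$ and hence $C_2>0$. So $A(x,1)>0$ for $x$ slightly below 1. The open segment from $v$ to this point consists of positive points of $\mathcal R^-$. ∎

**Proof of Lemma 2.** Let Node $i$ follow the strategy, and let Node $j$ behave arbitrarily. Within a block, the relay powers of Node $i$ do not depend on that block's signals $y_i$, and $p_i$ is unobserved. So the history of Node $j$ at the end of the block is independent of the noise in those signals. Given this history, Node $i$ uses plan 1 in the next block with probability $\mu_j$.

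The states, lotteries and noises of the next block are fresh. During that block, the relay powers of Node $j$ affect neither $g_j$ nor its observations. Its expected discounted sum of $g_j$ in that block is thus at most $\mathbb E\Phi_j(\mu_j)$. Pairing this term with the cost of the preceding block gives
$$U_j\le(1-\delta)\Big[\Phi_j(1)+\frac{\bar H_j}{1-\delta^L}\Big].$$
The proposed strategy attains equality, so it is a best response.

Evaluating $\bar H_j$ under plan 1 gives
$$\Lambda U_j=\Phi_j(1)-\mathbb E\sum_{t<L}\delta^tc_j(q_j(t))-\delta^L\,\mathbb E[\Phi_j(1)-\Phi_j(\mu_j)].$$
The cost is $\Lambda(C_j+O(\mathrm{mis}_j))$. The last term is $O(\Lambda\,\mathrm{fail}_j)$, since $\delta^LL\le\Lambda$. Against the exact policy $f_i$, past observations are useless and the best expected value of $g_j$ at each stage is $G_j$. Comparing plan 1 with $f_i$ stage by stage gives
$$\Phi_j(1)=\Lambda\big(G_j+O(\mathrm{mis}_i)\big).\tag{3}$$
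This proves the estimate. Note that (3) holds for any plans. ∎

## Appendix B: Proof of Theorem 1

### Outer bound

Suppose that Node $j$ uses an inadmissible power with positive probability. Let it draw from a cheaper imitation instead, and continue as before. The joint law of the states, the observations and the intended actions is unchanged, and its cost falls strictly. So an equilibrium uses only admissible powers.

Conditioning on $\mathcal F_t$ shows that the expected utilities of each stage lie in $\mathcal R(\mathcal Q_1^+,\mathcal Q_2^+)$, and so does their discounted average. Finally, Node $j$ secures $0$ by dropping and using the rule for $p_j$ that is optimal against dropping. Hence $\mathcal E_\delta\subseteq\mathcal R^+$.

### Inner bound

Permanent dropping gives $0\in\mathcal E_\delta$. By Lemma 1, it suffices to approach $v=(G_1-C_1,G_2-C_2)>0$, where the policies use strictly admissible powers. Rescale each utility so that $G_j=1$. Then $0<C_j<1$.

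We describe the plans of Node $j$ and the review by Node $i$, omitting node indices. Both directions use the same parameters, chosen in this order: $\eta>0$ small, $T$ large, $B$, $n$ large, $N$ large, and $\delta$ close enough to 1.

**Step 1: scores.** Let $q\in\mathcal Q^-$. The convex hull of the points
$$\big(\Gamma(\cdot|q')-\Gamma(\cdot|q),\;c(q')-c(q)\big),\qquad q'\ne q,$$
misses the half-line $\{0\}\times(-\infty,0]$. Strict separation gives a function $\psi$ and a number $\beta\ge0$ with
$$\beta(c(q')-c(q))>\mathbb E[\psi(y)|q']-\mathbb E[\psi(y)|q]\qquad(q'\ne q).$$
Since the inequalities are strict, we may take $\beta>0$. Dividing by $\beta$ and adding a constant gives $\psi_q$ and $\gamma>0$, the latter uniform in $q$, such that
$$\mathbb E[\psi_q(y)|q]=c(q),\qquad \mathbb E[\psi_q(y)|q']\le c(q')-\gamma\quad(q'\ne q).\tag{4}$$
Put $\ell=1-C-5\eta$. We require $\ell\ge5\eta$ and $8\eta(c_{\max}+\gamma)\le\gamma$, where $c_{\max}=\max c$.

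**Step 2: sending a bit.** Fix a nonzero $\hat q\in\mathcal Q^-$. Its row of $\Gamma$ differs from that of $0$. Choose a function $m(y)\in(0,1)$ whose means under distinct rows are distinct. Let $q^{\rm lo}$ and $q^{\rm hi}$ be cheapest powers among those with the smallest and the largest mean, respectively.

Given $n$ signals, consider independent coins with biases $m(y_1),\dots,m(y_n)$. Let $\tilde\xi$ be the probability that their average exceeds the midpoint of the two extreme means. Then $\mathbb E\tilde\xi$ is the same probability with each bias replaced by its mean, and it increases strictly with each of these means.

Rescale $\tilde\xi$ affinely to a variable $\xi$ with mean 0 when $q^{\rm lo}$ is repeated and mean 1 when $q^{\rm hi}$ is repeated. For any $n$ powers, $\mathbb E\xi\in[0,1]$. The value 0 (respectively 1) requires all $n$ rows to equal that of $q^{\rm lo}$ (respectively $q^{\rm hi}$). By the law of large numbers, $\xi\in[-\zeta_n,1+\zeta_n]$ with $\zeta_n\to0$.

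**Step 3: the plans.** For $\mathbf q\in\mathcal Q^T$, put
$$\bar c(\mathbf q)=\frac1T\sum_{t<T}c(q_t),\qquad \bar c_\delta(\mathbf q)=\frac1T\sum_{t<T}\delta^tc(q_t).$$
Let $\mathcal D$ be the set of $\mathbf d\in(\mathcal Q^-)^T$ with $\bar c(\mathbf d)\le C+\eta$. Identify its elements with distinct strings in $\{0,1\}^B$. The codeword $w_{\mathbf d}$ sends each bit by repeating $q^{\rm lo}$ or $q^{\rm hi}$ for $n$ stages.

A block consists of $N$ segments of $T$ stages, followed by a report of $Bn$ stages. When the report begins, the lottery selects segment $k\in\{0,\dots,N-1\}$ with probability $\delta^{kT}/A$, where $A=\sum_{k<N}\delta^{kT}$.

- Plan 0 drops in all segments.
- Plan 1 plays $(\hat q,0,\dots,0)$ in the first $\lfloor\sqrt N\rfloor$ segments. In the others it follows $f_j$, but drops whenever the undiscounted cost of the segment would exceed $T(C+\eta)$.

For large $T$, all these segments belong to $\mathcal D$. Both plans then send the codeword of the selected segment.

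By the law of large numbers, $\mathrm{mis}_1$ and $\mathrm{mis}_2$ can be made arbitrarily small. Put $\bar\Phi=\delta^L\Phi/(TA)$. We can ensure that
$$|\bar\Phi(\mu)-\mu|\le\eta^2\qquad(0\le\mu\le1).\tag{5}$$
For the upper bound, use convexity, (3) and $\Phi(0)=O(Bn)$. For the lower bound, the first $\lfloor\sqrt N\rfloor$ segments identify the other node's plan with error probability tending to zero. The node can then use the rule for $p_j$ that is optimal against $f_i$ or against dropping, as appropriate.

By convexity and (5), all difference quotients of $\bar\Phi$ on $[\eta,1-\eta]$ lie in $[1-2\eta,1+2\eta]$.

For a report $w\in\mathcal Q^{Bn}$, let $\hat c(w)$ be its cost, discounted to the start of the block and divided by $TA$. Let $\vartheta$ be the largest of all the numbers $\hat c(w)$ and $\bar c(\mathbf q)-\bar c_\delta(\mathbf q)$. Once $T,B,n$ are fixed, $\vartheta$ is made arbitrarily small by the choice of $N$ and $\delta$.

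**Step 4: checking a declaration.** For $\mathbf d\in\mathcal D$, choose $\mu_{\mathbf d}\in[3\eta,1-3\eta]$ with
$$\bar\Phi(\mu_{\mathbf d})=\ell+\bar c_\delta(\mathbf d)+\hat c(w_{\mathbf d}).\tag{6}$$
This is possible by (5), because the right side lies in $[5\eta,1-4\eta+\vartheta]$.

From the signals of the selected segment, form
$$X_{\mathbf d}=\frac1T\sum_{t<T}\big(\psi_{d_t}(y_t)-c(d_t)\big).$$
Let $\omega$ be the maximum of $\mathbb E(|X_{\mathbf d}-\mathbb EX_{\mathbf d}|-\eta)^+$ over $\mathbf d$ and over the powers actually played. By Hoeffding's inequality, $\omega$ is exponentially small in $T$. We require $\omega\le\min\{\eta,\gamma/(8T)\}$.

Let $r_{\mathbf d}$ be $\theta_{\mathbf d}+X_{\mathbf d}$ clipped to $[\eta,1-\eta]$. When $\mathbf d$ is played, $X_{\mathbf d}$ is centered, and clipping changes the mean by at most $\omega$ if $\theta_{\mathbf d}\in[2\eta,1-2\eta]$. By continuity we can choose $\theta_{\mathbf d}$ with
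$$|\theta_{\mathbf d}-\mu_{\mathbf d}|\le\omega,\qquad \mathbb E[r_{\mathbf d}\,|\,\mathbf d]=\mu_{\mathbf d}.$$
For strings $z\notin\mathcal D$, put $r_z=\eta$. Write $R(z,\mathbf q)=\mathbb E[r_z|\mathbf q]$.

We claim that, unless $\mathbf q\in\mathcal D$ and $z=\mathbf q$,
$$\bar\Phi(R(z,\mathbf q))-\bar c_\delta(\mathbf q)\le\ell-\gamma_0,\qquad\gamma_0=\min\{\eta,\gamma/(4T)\}.\tag{7}$$
If $R\le3\eta$, this follows from (5) and $\ell\ge5\eta$.

Otherwise $z=\mathbf d\in\mathcal D$. Let $\Delta\ge1/T$ be the fraction of positions where $\mathbf q$ and $\mathbf d$ differ. Put $b=\bar c(\mathbf q)-\bar c(\mathbf d)$, so that $|b|\le c_{\max}\Delta$. By (4), the mean $\bar m$ of $\theta_{\mathbf d}+X_{\mathbf d}$ under $\mathbf q$ is at most $\mu_{\mathbf d}+\omega+b-\gamma\Delta$. Clipping gives $R\le\max\{\bar m,2\eta\}+\omega$, and $R>3\eta$ then forces $R\le\bar m+\omega$. Hence
$$R-\mu_{\mathbf d}\le b-\tfrac34\gamma\Delta.$$
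The bounds on difference quotients give
$$\bar\Phi(R)-\bar\Phi(\mu_{\mathbf d})\le b-\tfrac34\gamma\Delta+2\eta(c_{\max}+\gamma)\Delta\le b-\frac{\gamma}{2T}.$$
By (6), the left side of (7) is at most $\ell+2\vartheta-\gamma/(2T)$. This proves (7) for small $\vartheta$.

**Step 5: the review.** Let $\xi_1,\dots,\xi_B$ be the statistics of Step 2 for the bits of the report. Define
$$r=\sum_{z\in\{0,1\}^B}r_z\prod_{h:z_h=1}\xi_h\prod_{h:z_h=0}(1-\xi_h).$$
The weights sum to 1, and their absolute values sum to at most $(1+2\zeta_n)^B$. Thus $|r-\frac12|\le(\frac12-\eta)(1+2\zeta_n)^B\le\frac12$ for large $n$, and $r$ is a valid review.

Suppose that the selected segment is $\mathbf q$ and the report is $w$. By independence of the noises,
$$\mu=\sum_zP_w(z)R(z,\mathbf q),$$
where $P_w$ is the product distribution with marginals $\mathbb E\xi_h$. The selection is independent of the powers used in the segments. For every behavior of Node $j$ we therefore have
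$$\mathbb EH=TA\,\mathbb EJ,\qquad J=\bar\Phi(\mu)-\bar c_\delta(\mathbf q)-\hat c(w).$$

If $\mathbf q\in\mathcal D$ and $P_w(\mathbf q)=1$, then $w$ has the same rows as $w_{\mathbf q}$ and costs at least as much. By (6), $J\le\ell$, with equality for $w=w_{\mathbf q}$.

In every other case, the strings covered by (7) have $P_w$-probability at least some $\iota>0$. There are finitely many pairs $(w,\mathbf q)$, so $\iota$ does not depend on $N$ or $\delta$. Convexity, (6) and (7) give $J\le\ell+\vartheta-\iota\gamma_0\le\ell$ for small $\vartheta$.

Lemma 2 thus applies with $\bar H=TA\ell$. Under plan 1, (5) and (6) give $\mathbb E\mu\ge\ell+\mathbb E\bar c_\delta(\mathbf q)-\eta^2\ge1-7\eta$. So for all $\delta$ close enough to 1, some equilibrium is within $O(\eta)$ of $v$. This proves the inner bound. When there is no tie, Hausdorff convergence follows from compactness of $\mathcal R^+$. ∎

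## Appendix C: Proof of Theorem 2

Put $\kappa=1-2\epsilon$. For Node $j$, write $c=c_j(q_j^\circ)$ and $b_t=\mathbf 1\{q_j(t)\ne0\}$. The constants $k,K$ may change from line to line. They and all implied constants are independent of $\epsilon$ and $\delta$, and $o(1)$ refers to $M\to\infty$.

### Part (a) and the upper bound in (b)

Take the policies of Lemma 1 in (a), and the rules $f_j^*$ in (b). Let $I_t$ indicate that $f_j$ prescribes relaying at stage $t$. These variables are i.i.d. with mean $\bar I>0$, and $C_j=c\bar I$.

Fix $\tau\in(0,1/2)$ with $(1+\tau)C_j<(1-\tau)G_j$ for both nodes, and put $L=\lfloor\tau/(1-\delta)\rfloor$. Then $\delta^L\ge1-\tau$ and, for large $M$, $\tau M/2\le\kappa^2L\le\tau M$.

Plan 0 always drops. Hence $\Phi=\Phi_j$ satisfies $\Phi(0)=0$ and $\Phi\ge0$, and by convexity it is nondecreasing. Every plan 1 considered below has $\mathrm{mis}=o(1)$, so (3) gives $\Phi(1)=\Lambda(G_j+o(1))$.

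**Step 1: making the noise additive.** Let $\phi(z)=\frac\kappa2e^{-\kappa|z|}$. On hearing F or D, Node $i$ draws a real number with the respective density
$$\frac{(1-\epsilon)\phi(z-1)-\epsilon\phi(z)}{\kappa}\qquad\text{or}\qquad\frac{(1-\epsilon)\phi(z)-\epsilon\phi(z-1)}{\kappa}.$$
Both are nonnegative because $e^\kappa\le(1+\kappa)/(1-\kappa)=(1-\epsilon)/\epsilon$. Averaging over the signal shows that the number drawn has the law of $b_t+Z_t$, where $Z_t$ has density $\phi$.

For weights $w_t\in[0,\delta^t]$, not all zero, Node $i$ can thus observe $x+Z$, where
$$x=\sum_{t<L}w_tb_t,\qquad Z=\sum_{t<L}w_tZ_t.$$
Convolutions and tail integrals of log-concave densities are log-concave [20]. So $Z$ has a symmetric log-concave density, and $\Psi(u)=\Pr[Z>u]$ is log-concave. For $|s|\le\kappa/2$,
$$\mathbb Ee^{sZ}=\prod_t(1-s^2w_t^2/\kappa^2)^{-1}\le e^{2s^2L/\kappa^2}.$$
Chernoff's bound gives
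$$\Psi(u)\le e^{-\kappa^2u^2/(8L)}\qquad(0\le u\le L).\tag{8}$$

**Step 2: a threshold test.** Let $x^\circ\le\sum_tw_t$ be a target with $|x^\circ-\bar I\Lambda|\le\tau\bar I\Lambda$. Define $u^\circ$ by $\Psi(u^\circ)=K_0\pi$, for a constant $K_0$ chosen below. For large $M$ we have $1/M\le K_0\pi\le M^{-1/4}/2$. By (8), $u^\circ\le\sqrt{8L\log M}/\kappa=o(L)$. Log-concavity gives
$$\frac{-\Psi'(u^\circ)}{\Psi(u^\circ)}\ge\frac{\log(\Psi(0)/\Psi(u^\circ))}{u^\circ}\ge\frac{\log M}{4u^\circ}\ge\frac k{\pi L},$$
with $k$ independent of $K_0$. Fix $K_0$ so large that $-\Psi'(u^\circ)\ge1/x^\circ$.

The test is passed if $x+Z\ge x^\circ-u^\circ$. This has probability $\mu(x)=\Psi(x^\circ-u^\circ-x)$. We have $\mu(x^\circ)=1-K_0\pi$ and, by (8), $\mu(0)\le\pi$.

The function $\mu$ lies below its chord on $[0,x^\circ]$. Indeed, on $[x^\circ-u^\circ,x^\circ]$ its slope is at least $1/x^\circ$, hence at least the slope of the chord. On $[0,x^\circ-u^\circ]$ it is convex. Define
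$$\varrho(x)=\frac{\Phi(\mu(x))-\Phi(\mu(0))}{x}\qquad(x>0).$$
Since $\Phi$ is convex, nondecreasing and $O(L)$-Lipschitz,
$$\varrho(x)\le\varrho(x^\circ)\ \text{ for }x\le x^\circ,\qquad \varrho(x^\circ)\ge\frac{(1-O(\pi))\Phi(1)}{x^\circ},\qquad\varrho(x)\le\frac{\Phi(1)}x.\tag{9}$$

Let $\varrho^*\ge\varrho(x^\circ)$ be the maximum of $\varrho$ over the values of $x$ that Node $j$ can produce. The closing lottery applies the test with probability
$$\beta=\frac c{\delta^L\varrho^*}\le\frac{(1+\tau)C_j}{(1-\tau)G_j}+o(1),$$
which is bounded away from 1. In that event, $r$ is the probability of passing given the overheard signals. The test contributes to the average of $H_j$ over the closing lottery a term independent of the relay powers, plus
$$\beta\delta^L\big[\Phi(\mu(x))-\Phi(\mu(0))\big]\le cx.\tag{10}$$
Equality holds at $x=0$ and at every maximizer of $\varrho$.

**Step 3: policies based on common information.** Suppose that both nodes know $I_t$ at stage $t$. Define a schedule $\tilde I_t$ equal to $I_t$, except that it is flipped when necessary to keep
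$$\Big|\sum_{t'\le t}\delta^{t'}(\tilde I_{t'}-\bar I)\Big|\le\tau\bar I\Lambda.$$
Plan 1 plays $q_j^\circ$ when $\tilde I_t=1$ and drops otherwise. By Kolmogorov's inequality, $\mathrm{mis}_j=O(1/L)=O(\pi)$.

Use Step 2 with $w_t=\delta^t\tilde I_t$ and $x^\circ=\sum_tw_t$. Then $\varrho^*=\varrho(x^\circ)$ by (9). Set $r=1$ when the test is not applied. Any relay sequence costs at least $cx$. Both plans cost exactly $cx$ and attain equality in (10). So both maximize $\mathbb EH_j$, and $\mathrm{fail}_j\le K_0\pi$.

**Step 4: general policies.** Here the relay must be indifferent between many sequences, and we give it a quota that it can meet exactly. Put $J=\lceil\log_2L\rceil$. In the first $L-J$ stages, let $w_t$ be $\delta^t$ rounded down to the grid $2^{-J}\mathbb Z$, so that $w_t\ge1/2$. In the last $J$ stages, use the weights $2^{-1},\dots,2^{-J}$. Then
$$0\le\delta^t-w_t,\qquad\sum_{t<L}(\delta^t-w_t)\le J+1.$$
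Put $S_t=\sum_{t'\ge t}w_{t'}$, and let $x^\circ$ be a grid point nearest to $\bar IS_0$.

Given a grid quota $x\in[0,S_0]$, the node plays $b_t=I_t$ unless the remaining quota would leave $[0,S_{t+1}]$. In that case it plays the opposite value. It always relays at $q_j^\circ$. Since $w_t\le S_{t+1}+2^{-J}$, one of the two values is always allowed, and the quota is met exactly.

In the first $L-J$ stages all flips have the same direction. Indeed, after a flip to 0 the remaining quota is at most $1-2^{-J}$, so 0 stays allowed in those stages. After a flip to 1, the same argument applies to the remaining weight minus the remaining quota. The total number of flips is therefore at most $2|x-\sum_tw_tI_t|+2+J$. For the quota $x$, this gives
$$\mathrm{mis}_j=O\big(|x-x^\circ|/L+L^{-1/2}\big).\tag{11}$$

Plan 1 draws its quota from a distribution $\nu_j$ on the finite set $\mathcal X_j$ of grid points in $[x^\circ,\min\{S_0,x^\circ+LM^{-1/4}\}]$. For every such distribution, $\mathrm{mis}_j=o(1)$. By (9), $\varrho^*$ is attained in $\mathcal X_j$, and every maximizer in $\mathcal X_j$ is at most $x^\circ+O(\pi L)$.

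The function $\varrho$ of Node $j$ depends continuously on $\nu_i$ through $\Phi_j$. Kakutani's fixed-point theorem gives $(\nu_1,\nu_2)$ with each $\nu_j$ supported on the maximizers of its own $\varrho$. For this pair, $\mathrm{mis}_j=O(\pi+\sqrt{1-\delta})$ by (11).

It remains to repay the costs $c(\delta^t-w_t)b_t$. Fix a small constant $\gamma>0$ such that $\Phi(1-\gamma)\ge\Phi(1)/2$. By convexity, the slopes of $\Phi$ on $[1-\gamma,1]$ are at least $\Phi(1)/2$. A *spot check* of stage $t$ sets $r=1-\gamma\mathbf 1\{y_i(t)=\mathrm D\}$. Under this check, relaying at stage $t$ raises $\Phi(\mu_j)$ by
$$D=\Phi(1-\gamma\epsilon)-\Phi(1-\gamma(1-\epsilon))\ge\gamma\kappa\Phi(1)/2.$$
The closing lottery chooses this check with probability $\beta_t=c(\delta^t-w_t)/(\delta^LD)$. Since $L\ge\tau M/2$,
$$\sum_t\beta_t=O\Big(\frac{\log L}{\kappa L}\Big)=O\Big(\frac{\log L}{\sqrt{ML}}\Big)=O(\pi).$$
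Thus $\beta+\sum_t\beta_t<1$. With the remaining probability, set $r=1$.

Up to a constant, the spot checks add exactly $c\sum_t(\delta^t-w_t)b_t$ to the average of $H_j$. Together with (10), this shows that both plans maximize $\mathbb EH_j$. Also $\mathrm{fail}_j=O(\pi)$.

Lemma 2, with Step 4 for both nodes, proves (a) and the upper bound in (b) for $\chi=1$. With Step 3 for both nodes, it proves the upper bound for $\chi=0$.

### The lower bound in (b)

Fix an equilibrium. By Appendix B it uses only the relay powers $0$ and $q_j^\circ$. Put
$$X=(1-\delta)\sum_t\delta^t\,\mathbf 1\{(f_{1,t},f_{2,t})\ne(f_1^*,f_2^*)\}\in[0,1],\qquad \bar X=\mathbb EX.$$
Conditioning on $\mathcal F_t$ and using uniqueness of the optimal rules gives
$$W_\lambda(v^*)-W_\lambda(U)\ge k\bar X,\qquad U_j\le v_j^*+K\bar X.\tag{12}$$

In both deviations below, Node $j$ runs its equilibrium strategy internally, and $X$ refers to the rules that this run intends. Its actual power $p_j$ is the best response to $f_i^*$, applied to its true signal. Write $\mathbb E'$ for expectation under the deviation. Since $f_{i,t}$ is independent of the current state and signals, the expected discounted average of $g_j$ is at least $G_j-K\mathbb E'X$.

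**First deviation: occasional dropping.** Let $N=\lfloor1/(1-\delta)\rfloor$, so that $\delta^{N-1}\ge1/e$ and $1-\delta^N\ge1/3$. In the first $N$ stages, Node $j$ cancels each intended relay independently with probability $\pi$, and continues as before. Its cost is at most $C_j(1-\pi/3)+c\,\mathbb E'X$. Here $C_j>0$, because $v_i^*>0$. The equilibrium property and (12) give
$$\pi\le K(\bar X+\mathbb E'X).\tag{13}$$

Define
$$\zeta_t=b_t\left(\frac{\Gamma_i(y_i(t)|0)}{\Gamma_i(y_i(t)|q_j^\circ)}-1\right),$$
where $b_t$ refers to the intended action. Under the equilibrium law these are martingale differences, with
$$|\zeta_t|\le\frac\kappa\epsilon,\qquad\mathbb E\zeta_t^2=\frac{\kappa^2}{\epsilon(1-\epsilon)}\,\mathbb Eb_t.\tag{14}$$
The law of the observations and intended actions under the deviation has density $\mathcal L=\prod_{t<N}(1+\pi\zeta_t)$. Put $a=\log M$. Hoeffding's lemma, applied conditionally, gives
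$$\mathbb E\mathcal L^a\le\mathbb E\,e^{a\pi\sum_{t<N}\zeta_t}\le e^{a^2\pi^2N\kappa^2/(2\epsilon^2)}\le e^{a/(2\epsilon_0^2)}.$$
By Hölder's inequality and $M^{1/a}=e$,
$$\mathbb E'X\le K\bar X^{1-1/a}\le Ke\max\{\bar X,1/M\}.$$
Since $1/M=o(\pi)$, (13) yields $\bar X\ge k\pi$.

**Second deviation: fictitious fades.** Suppose that $f_j^*$ is not a function of $s_c$. Put $P(s_c)=\Pr[f_j^*(s_j)\ne0\,|\,s_c]$. Choose a map $\tilde s(s_c,\upsilon)$ that samples the law of $s_j$ given $s_c$ from a uniform variable $\upsilon$, and such that $f_j^*(\tilde s)\ne0$ exactly when $\upsilon\le P(s_c)$.

The function $h(\upsilon)=\Pr[P(s_c)\ge\upsilon]$ has mean $\bar I$. It has positive variance, because $P$ takes a value in $(0,1)$. For i.i.d. uniform $\upsilon_t$, put
$$\Sigma=\sum_t\delta^t(h(\upsilon_t)-\bar I).$$
We have $\mathbb E\Sigma^2=\operatorname{Var}h/(1-\delta^2)$ and $\mathbb E\Sigma^4\le\mathbb E\Sigma^2+3(\mathbb E\Sigma^2)^2$. Hölder's inequality gives
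$$\mathbb E|\Sigma|\ge(\mathbb E\Sigma^2)^{3/2}(\mathbb E\Sigma^4)^{-1/2}\ge k/\sqrt{1-\delta}.$$

At the outset, Node $j$ draws the whole sequence $(\upsilon_t)$ with density
$$1+\mathbf 1\{\Sigma<0\}-\Pr[\Sigma<0]\in[0,2].$$
It feeds $\tilde s(s_c(t),\upsilon_t)$ to its equilibrium strategy in place of $s_j(t)$, and relays as that strategy prescribes. If the density were 1, conditional independence would make the joint law of its internal history and the history of Node $i$ equal to the equilibrium law. Hence $\mathbb E'X\le2\bar X$.

Moreover, $\mathbb E'\Sigma=-\frac12\mathbb E|\Sigma|$. The cost of Node $j$ is therefore at most
$$C_j+c(1-\delta)\mathbb E'\Sigma+c\,\mathbb E'X\le C_j-k\sqrt{1-\delta}+2c\bar X.$$
The equilibrium property and (12) give $\bar X\ge k\sqrt{1-\delta}$. The two bounds on $\bar X$, inserted in (12), complete the proof of (b).

### Part (c)

Fix an equilibrium, and keep $N$ and $\zeta_t$ as above. Let $n^*\le N$ be the supremum, over both nodes and all windows of $N$ consecutive stages, of the expected number of relays in the window.

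Put $\bar g_t=\mathbb E[g_j(t)|\mathcal F_t]$ and $\bar u_t=\mathbb E[u_j(t)|\mathcal F_t]$. We have $\bar g_t\le0$ when $f_{i,t}\equiv0$. We also have $\mathbb E\bar g_t\ge0$, since Node $j$ could change $p_j(t)$ unobserved and continue as before. Thus
$$\mathbb E|\bar g_t|\le2\,\mathbb E\bar g_t^+\le K\Pr[f_{i,t}\not\equiv0]\le K\Pr[q_i(t)\ne0],$$
where the last step uses that every value of $s_i$ has positive probability. Since utilities are bounded,
$$\mathbb E\bar u_t^2\le K\big(\Pr[q_1(t)\ne0]+\Pr[q_2(t)\ne0]\big).$$

Take a window starting at $t_0$ in which Node $j$ relays $n$ times in expectation. Put $Y=\sum_{t\ge t_0}\delta^{t-t_0}\bar u_t$. The Cauchy–Schwarz inequality and $1-\delta^N\ge1/3$ give $\mathbb EY^2\le Kn^*/(1-\delta)$.

For $t$ in the window, consider dropping at stage $t$ and continuing as before. This multiplies the law of the observations and intended actions by $1+\zeta_t$. It is not profitable, and $\mathbb E[\zeta_t\bar u_{t'}]=0$ for $t'\le t$. Hence
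$$c\,\delta^{t-t_0}\,\mathbb Eb_t\le-\mathbb E[\zeta_tY].$$
Summing over the window and using (14), we obtain
$$\frac{cn}e\le\left(\frac{\kappa^2n}{\epsilon(1-\epsilon)}\right)^{1/2}\left(\frac{Kn^*}{1-\delta}\right)^{1/2}.$$
So $n\le KMn^*/(\epsilon(1-\epsilon))$. Taking the supremum shows that $n^*=0$ when $KM<\epsilon(1-\epsilon)$. ∎
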